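\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\title{Feasible Joint Posterior Beliefs: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{arieli2021} showed that a distribution on $[0,1]^n$ describes the posterior beliefs of $n$ agents with a common prior over a binary state if and only if no mediator can guarantee an expected profit by trading with them. We give a short, self-contained proof for every finite $n$ and every Borel distribution, allowing the priors $0$ and $1$. We let the mediator produce the good at a quadratic cost, and read the information structure off her optimal output. The proof uses no duality theorem and no compactness argument, only the monotone and bounded convergence theorems.
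\end{abstract}

\section{Introduction}

Which patterns of disagreement can be explained by private information alone? Suppose that several agents start from the same prior over two states, and that each updates on a signal of her own. A joint distribution of posteriors is called feasible if some signals generate it. With one agent, all that is required is that the posterior average to the prior \citep{aumann1995}. With several agents more is required, since, for example, they cannot agree to disagree \citep{aumann1976}.

The main theorem of \citet[Theorem 3]{arieli2021} settles the question for any number of agents. A mediator buys and sells a good that is worth $1$ in the high state and $0$ in the low state, and deals with each agent at a price equal to that agent's belief. The distribution is feasible exactly when the mediator cannot guarantee herself a positive expected profit, a condition in the spirit of \cite{milgrom1982}. Necessity is immediate. The difficulty is sufficiency: from the mere absence of profitable trades, one has to produce an information structure.

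We produce it by giving the mediator a factory, in which making $f$ units of the good costs $f^2/2$. Her marginal cost is then equal to her output. The no-trade condition keeps her profit bounded, and the quadratic cost forces the outputs of nearly optimal plans to converge. In the limit, her average marginal cost given an agent's belief must equal that belief. Otherwise she could produce a little more and sell it to the agent, or produce a little less and buy the difference from her. This equality is Bayes' law, once the limiting output is read as the probability of the high state. The whole argument consists of a truncation, an average and a perturbation, each a few lines long.

We add two short consequences. For two agents, the theorem gives the characterization of \cite{dawid1995}. For any number of agents, the information structure that we construct minimizes the variance of the belief of an observer who learns all the posteriors.

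\subsection*{Related literature}

\paragraph{Earlier proofs.}
\cite{dawid1995} characterized feasibility for two agents using results of \cite{kellerer1961} and \cite{strassen1965} on measures with given marginals. For $n$ agents, \cite{arieli2021} obtain a finitely additive measure from a theorem of \cite{hansel1986}, show that it is countably additive, and translate trading schemes into the hypotheses of that theorem. They also point out, without details, a second route through Farkas' lemma and approximation. For finitely supported distributions, \cite{morris2020} derives a no-trade characterization from his characterization of common priors, and \cite{kato2026} recovers the theorem from linear programming duality; see also \cite{kong2026}. Kato proves in addition a duality for Lipschitz stakes that covers arbitrary distributions.

The shortest other route that we know is the standard functional-analytic one, in the style of \cite{strassen1965}. One regards the mediator's revenue as a linear functional on a subspace of $L^1$, extends it by the Hahn--Banach theorem, and represents the extension by an element of $L^\infty$. Alternatively, one applies a separation or minimax theorem to a weakly compact set of densities. All of these arguments delegate the existence of the information structure to a general theorem of the alternative. Ours proves existence directly, and treats all distributions at once.

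\paragraph{Variational arguments.}
The ingredients of our proof are classical; what we contribute is a choice of objective for which they suffice. Obtaining a probability from an optimization problem under a no-arbitrage condition is the idea behind the proof of the fundamental theorem of asset pricing by \cite{rogers1994}, and behind the variational proof of Gordan's theorem in \citet[\S2.2]{borwein2000}. Closest in subject are \cite{korman2015}, who prove duality for capacity-constrained transport by penalizing the constraints quadratically. Our quadratic term instead has a fixed weight and corresponds to a regularization of the density, as in \cite{lorenz2021}. The averaging step is borrowed from the usual proof that a closed convex set in a Hilbert space has an element of least norm \citep[Theorem 4.10]{rudin1987}, and the limiting output is a proximal point in the sense of \cite{moreau1965}. The last step, in which each agent is told her own posterior, is the revelation argument of \cite{dawid1995} and \cite{arieli2021}. The proof does not invoke any result of these papers.

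\bigskip

We set up the model in \S\ref{sec:model}, and state and prove the theorem in \S\ref{sec:main}. The two consequences appear in \S\ref{sec:applications} and are proved in the Appendix.

\section{Model}
\label{sec:model}

\paragraph{Signals and beliefs.}
There are $n\geq 1$ agents and a state $\omega\in\{\ell,h\}$. An \emph{information structure} specifies measurable signal spaces $S_1,\ldots,S_n$ and a joint distribution $\bP$ of the state and the signals $s_i\in S_i$. Its \emph{prior} is $p=\bP(\omega=h)$, and the \emph{posterior} of agent $i$ is $x_i=\bP(\omega=h\mid s_i)$.

\begin{definition}
A Borel probability measure $P$ on $[0,1]^n$ is \emph{feasible} if it is the distribution of $(x_1,\ldots,x_n)$ under some information structure.
\end{definition}

The prior is determined by $P$, since it is the mean of each $x_i$. In particular, it lies in $(0,1)$ unless $P$ is the point mass at $(0,\ldots,0)$ or at $(1,\ldots,1)$.\footnote{\cite{arieli2021} take $p\in(0,1)$. Under that convention these two point masses, which satisfy the no-trade condition, have to be excluded from the theorem, as \cite{kato2026} also notes. For every other $P$ the two conventions agree.} We write $\E$ for expectation when $x=(x_1,\ldots,x_n)$ has distribution $P$, and $s^+$ for $\max\{0,s\}$.

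\paragraph{Trading schemes.}
A \emph{trading scheme} is a tuple $a=(a_1,\ldots,a_n)$ of measurable functions $a_i\colon[0,1]\to[-1,1]$. Agent $i$ buys $a_i(x_i)$ units from the mediator, paying $x_i$ per unit; a negative purchase is a sale. The mediator's revenue and the net demand that she faces are
\[
  R_a(x)=\sum_{i=1}^n a_i(x_i)\,x_i
  \qquad\text{and}\qquad
  D_a(x)=\sum_{i=1}^n a_i(x_i).
\]
A unit of the good is worth between $0$ and $1$, so her profit is at least $R_a-D_a^+$ in both states.

\section{Feasibility and no trade}
\label{sec:main}

\paragraph{The characterization.}
If the agents' beliefs are Bayesian then they break even on average, and so does the mediator. The theorem says that this is the only constraint on $P$.

\begin{theorem}[\cite{arieli2021}]
\label{thm:main}
Let $n\geq1$. A Borel probability measure $P$ on $[0,1]^n$ is feasible, for some prior $p\in[0,1]$, if and only if
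\begin{equation}
\label{eq:notrade}
  \E\big[R_a-D_a^+\big]\leq 0\qquad\text{for every trading scheme } a.
\end{equation}
\end{theorem}

\paragraph{A mediator who can produce.}
Multiplying $a$ by a positive constant multiplies the left side of \eqref{eq:notrade} by that constant. So if \eqref{eq:notrade} holds, it holds for all bounded measurable $a_i\colon[0,1]\to\R$. A \emph{plan} $(a,f)$ consists of $n$ such functions and a bounded measurable \emph{output} $f\colon[0,1]^n\to\R$. The mediator produces $f$ units at cost $f^2/2$, and pays $1$ for each unit of demand that this leaves unmet. Her profit is
\[
  \Pi(a,f)=\E\Big[R_a-(D_a-f)^+-\tfrac12 f^2\Big].
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $P$ is feasible, and let $\theta=\one_{\omega=h}$. Since $x_i$ is the conditional expectation of $\theta$ given $s_i$, the variables $a_i(x_i)x_i$ and $a_i(x_i)\theta$ have the same mean. Summing over $i$ and using $\theta D_a\leq D_a^+$ gives \eqref{eq:notrade}.

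Conversely, assume \eqref{eq:notrade}, and let $M$ be the supremum of $\Pi$ over all plans.

\medskip
\noindent\emph{Step 1: profit is bounded.}
For each $s\in\R$, the cost $y\mapsto(s-y)^++y^2/2$ decreases on $(-\infty,0]$ and increases on $[1,\infty)$. Hence truncating $f$ to $[0,1]$ does not lower $\Pi$. For $0\leq f\leq1$ we have $(D_a-f)^+\geq D_a^+-1$, and so $\Pi(a,f)\leq 1$ by \eqref{eq:notrade}. Thus $M$ is finite, and there are plans $(a^k,f_k)$ with
\[
  0\leq f_k\leq1\qquad\text{and}\qquad \Pi(a^k,f_k)\geq M-4^{-k}.
\]

\noindent\emph{Step 2: the outputs converge.}
Average the plans $k$ and $k+1$. Since $R_a-(D_a-f)^+$ is concave in $(a,f)$, and $\frac12\big(\frac{u+v}{2}\big)^2=\frac{u^2+v^2}{4}-\frac{(u-v)^2}{8}$, the averaged plan earns at least
\[
  M-4^{-k}+\tfrac18\,\E\big[(f_{k+1}-f_k)^2\big].
\]
It cannot earn more than $M$, so $\E|f_{k+1}-f_k|\leq\sqrt{8\cdot4^{-k}}$. By monotone convergence, $\sum_k|f_{k+1}-f_k|$ has finite mean. Hence $f_k$ converges almost surely to $q=\limsup_k f_k$, a measurable function with values in $[0,1]$.

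\medskip
\noindent\emph{Step 3: marginal cost equals price.}
Fix an agent $i$, a Borel set $A\subseteq[0,1]$ and $t\in\R$. Add $t\one_A(x_i)$ to both $a^k_i$ and $f_k$. This leaves $D_{a^k}-f_k$ unchanged, so the profit changes by
\[
  t\,\E\big[(x_i-f_k)\one_A(x_i)\big]-\tfrac12t^2\,P(x_i\in A),
\]
which must be at most $4^{-k}$. By bounded convergence, $t\,\E[(x_i-q)\one_A(x_i)]\leq t^2/2$. Choosing $t=\E[(x_i-q)\one_A(x_i)]$ gives $t^2\leq t^2/2$, so $t=0$. That is,
\begin{equation}
\label{eq:bayes}
  \E\big[q(x)\one_A(x_i)\big]=\E\big[x_i\one_A(x_i)\big]\qquad\text{for all $i$ and all Borel } A\subseteq[0,1].
\end{equation}

Now draw $x$ from $P$, set $\omega=h$ with probability $q(x)$, and send agent $i$ the signal $s_i=x_i$. The left side of \eqref{eq:bayes} is $\bP(\omega=h,\,s_i\in A)$, so \eqref{eq:bayes} says that $\bP(\omega=h\mid s_i)=s_i$. The posteriors therefore equal the signals, and have distribution $P$.
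\end{proof}

The no-trade condition was used once, to bound $M$. Note also that only the outputs pass to the limit. The trades $a^k$ need not converge or even stay bounded, which is why no compactness is required.

\section{Applications}
\label{sec:applications}

\paragraph{Two agents.}
For $n=2$ it is enough to test sets. \cite{arieli2021} prove this separately, from Kellerer's theorem, and remark that they know no simple way to derive \eqref{eq:notrade} from the condition below. The standard decomposition of a function into level sets provides one, and so the two-agent result also follows from the proof above. Write $\overline A=[0,1]\setminus A$.

\begin{corollary}[\cite{dawid1995}]
\label{cor:two}
A Borel probability measure $P$ on $[0,1]^2$ is feasible, for some prior $p\in[0,1]$, if and only if all Borel sets $A,B\subseteq[0,1]$ satisfy
\begin{equation}
\label{eq:two}
  P(A\times\overline B)\ \geq\ \E\big[x_1\one_A(x_1)\big]-\E\big[x_2\one_B(x_2)\big]\ \geq\ -P(\overline A\times B).
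\end{equation}
\end{corollary}

\paragraph{Implementing a feasible distribution.}
Many information structures may induce the same $P$. For any one of them, let $r(x)=\bP(\omega=h\mid x_1,\ldots,x_n)$ be the belief of an observer who learns all the posteriors. Then $r$ satisfies \eqref{eq:bayes} in place of $q$, and its mean is $p$. The next proposition shows that our construction makes the variance of this belief as small as possible. It also shows that $q$ does not depend on the plans chosen in Step~1, up to a $P$-null set.

\begin{proposition}
\label{prop:variance}
Let $P$ be feasible, and let $q$ be as in the proof of Theorem~\ref{thm:main}. Every measurable $r\colon[0,1]^n\to[0,1]$ that satisfies \eqref{eq:bayes} in place of $q$ has
\[
  \E[r^2]\geq\E[q^2]+\E\big[(r-q)^2\big].
\]
\end{proposition}

\appendix

\section{Proof of Corollary~\ref{cor:two}}

The two inequalities in \eqref{eq:two} are \eqref{eq:notrade} for the schemes $(\one_A,-\one_B)$ and $(-\one_A,\one_B)$, so they are necessary.

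Conversely, assume \eqref{eq:two}. Taking $A=B=[0,1]$ gives $\E[x_1]=\E[x_2]$. Given a trading scheme $a$ and $t\in[-1,1]$, let $A_t=\{a_1>t\}$ and $B_t=\{-a_2>t\}$. Then
\[
  \int_{-1}^1\one_{A_t}(x_1)\,\dd t=1+a_1(x_1),\qquad
  \int_{-1}^1\one_{B_t}(x_2)\,\dd t=1-a_2(x_2).
\]
Moreover, $x\in A_t\times\overline{B_t}$ exactly when $-a_2(x_2)\leq t<a_1(x_1)$, and the set of such $t$ has length $D_a(x)^+$. Apply the left inequality of \eqref{eq:two} to $A_t$ and $B_t$, and integrate over $t$. By Fubini's theorem,
\[
  \E\big[D_a^+\big]\ \geq\ \E\big[(1+a_1(x_1))x_1\big]-\E\big[(1-a_2(x_2))x_2\big]\ =\ \E[R_a].
\]
This is \eqref{eq:notrade}, so $P$ is feasible by Theorem~\ref{thm:main}. \qed

\section{Proof of Proposition~\ref{prop:variance}}

Let $M$ and $(a^k,f_k)$ be as in the proof of Theorem~\ref{thm:main}. Approximating each $a_i$ uniformly by simple functions, we get from \eqref{eq:bayes} for $r$ that $\E[R_a]=\E[rD_a]$ for every plan $(a,f)$. Since $(D_a-f)^+\geq r\cdot(D_a-f)$, it follows that $\Pi(a,f)\leq\E[rf-f^2/2]$. Applying this to $(a^k,f_k)$ and letting $k\to\infty$ gives
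\[
  M\leq\E[rq]-\tfrac12\E[q^2].
\]
On the other hand, for $t\in(0,1)$,
\[
  M\geq\Pi(ta^k,tf_k)=t\,\Pi(a^k,f_k)+\tfrac12t(1-t)\,\E[f_k^2].
\]
Letting $k\to\infty$ gives $M\geq\frac t2\,\E[q^2]$, and letting $t\to1$ gives $M\geq\frac12\E[q^2]$. The two bounds on $M$ imply $\E[rq]\geq\E[q^2]$. Therefore
\[
  \E\big[(r-q)^2\big]=\E[r^2]-2\,\E[rq]+\E[q^2]\leq\E[r^2]-\E[q^2],
\]
as claimed. \qed

\end{document}
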